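# On Depth–2 Neural Networks for Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hidden units of a neural network are seldom sharp thresholds, so it is desirable to have lower bounds that do not depend on this idealization. We prove that a depth–2 network computing parity with polynomially bounded weights and inverse polynomial margin has $\Omega(n^2/\log n)$ edges. The bound holds for a class of activations that includes the threshold, logistic, tanh, ReLU and GELU functions. It removes a logarithm from the theorem of Paturi and Saks and from its recent extension to logistic networks, and it is optimal for the class. For piecewise polynomial activations such as ReLU we obtain $\Omega(n^2/(\log\log n)^2)$. The proofs replace uniform rational approximation by approximation on average, under a distribution built from the network itself.

## 1 Introduction

The parity function is a standard test of what a network with one hidden layer can represent. It can be computed with $O(n)$ threshold gates and $O(n^2)$ edges. Paturi and Saks [12] showed that $\Omega(n^2/\log^2 n)$ edges are necessary when the weights are polynomially bounded integers. They replaced each gate by a rational function of degree $O(\log^2 n)$. One logarithm pays for the range of the gate's input, and the other for the accuracy of the approximation.

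Their theorem has since been extended in two directions. The first keeps threshold gates and allows arbitrary weights [7,8]. Here, progress on slicing the edges of the hypercube [18,9,13,17] led to a theorem of Wang and Zhang [16], from which Zhou and Li [19] derived a bound of $\Omega(n^2/\log n)$ edges. These arguments use the fact that a gate is constant on each side of a hyperplane. The second direction allows other activations. Siu, Roychowdhury and Kailath [14] carried rational approximation over to sigmoidal gates. Li, Reichman, Williams and Wu [10] recently proved a bound of $\Omega(n^2/\log^2 n)$ edges for depth–2 logistic networks with polynomial weights and inverse polynomial separation. As far as we know, this is the best bound for such networks.

We follow the second direction, for a class of gates that we call *regular*. Let $W$ be the total weight at the output, measured in units of the margin. Our main result (theorem 2) is that a network of regular gates for parity has $\Omega(n/\log W)$ gates and $\Omega(n^2/\log W)$ edges. Different gates may have different activations. For threshold, logistic and tanh gates, the first-level weights may be arbitrary real numbers. For polynomial $W$ this improves the bounds of [12] and [10] by a factor of $\log n$. The trade-off is optimal throughout the range $n^2\le W\le 2^n$, already for one fixed, strictly increasing, analytic activation (theorem 1).

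A better bound must therefore use some further property of the gates. For piecewise polynomial activations, such as ReLU, we obtain $\Omega(n^2/(\log\log W)^2)$ edges (theorem 3). This includes the circuits of [12], and for those circuits it exceeds the bound of [19]. We do not reach $\Omega(n^2)$ for polynomial weights. Unlike the bound of [19], both of our bounds depend on $W$.

The idea is to weight each input $x$ by $\prod_j \ell_j(x)^k$, where the $\ell_j$ are the affine forms feeding the gates. Under this weight each form is very unlikely to be small. Each gate then has to be approximated at only one scale, and the logarithm that paid for the range disappears.

## 2 Depth–2 Networks for Parity: Upper Bounds

We take the inputs from $\{-1,1\}^n$, so that parity is $\chi(x)=\prod_i x_i$. We use the same letter for parity in any dimension. Expectations are over the uniform distribution, and $\log$ is to base 2.

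A *gate* is a function $\varphi(\ell(x))$, where $\ell(x)=b+\sum_i a_ix_i$ is a real affine form and $\varphi$ is the *activation*. By the *coefficients* of $\ell$ we mean the $a_i$. Let $R=\max_x|\ell(x)|$ and $B\geq 1$. The gate is *$B$-regular with height $H$* if $|\varphi|\le H$ on $[-R,R]$, $\varphi$ is infinitely differentiable there except possibly at 0, and

$$|\varphi^{(s)}(t)|\le H\,s!\,(B/|t|)^s\qquad(s\ge1,\ 0<|t|\le R).\tag{1}$$

A threshold gate is 1-regular with height 1. A ReLU gate, with $\varphi(t)=\max(t,0)$, is 1-regular with height $R$.

By Cauchy's estimate, (1) holds if $\varphi$ extends analytically to each disc $|z-t|\le |t|/B$ and is bounded there by $H$. Consider the logistic function $1/(1+e^{-z})$ with $B=2$. On these discs $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|$. If $|\mathrm{Im}\,z|\le\pi/2$, then $|1+e^{-z}|\ge1$. Otherwise $|\mathrm{Re}\,z|>\pi/2$, and $|1+e^{-z}|\ge1-e^{-\pi/2}>1/2$. Thus every logistic gate is 2-regular with height 2. The same criterion applies to tanh, arctan and erf with height $O(1)$, and to softplus, SiLU and GELU with height $O(1+R)$.

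A depth–2 *network* with $m$ gates is an expression

$$F(x)=\ell_0(x)+\sum_{j=1}^m\alpha_j\varphi_j(\ell_j(x)).$$

The affine form $\ell_0$ accounts for direct edges from the inputs to the output. The *fan-out* of $x_i$ is the number of gates in which it has a nonzero coefficient. The number of edges is at least the sum of the fan-outs.

Let $H_j$ be the height of gate $j$, and let $W\ge16$. The network *computes parity with weight $W$* if there is a *margin* $\gamma>0$ such that

$$\chi(x)F(x)\ge\gamma\ \text{ for all }x,\qquad\text{and}\qquad\sum_j|\alpha_j|H_j\le\gamma W.$$

For each activation listed above, polynomial weights and an inverse polynomial margin give $W=n^{O(1)}$. The circuits of [12] have integer weights and hence margin at least 1. In [10] the value $F$ is passed through a monotone Lipschitz activation. An inverse polynomial separation of the outputs then gives an inverse polynomial margin, after a shift of the constant term.

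Monotonicity and smoothness alone cannot yield a lower bound. Sontag [15] observed that an oscillating term can be hidden in a monotone activation and recovered by adding two gates. We adapt his device so that it satisfies (1). Let

$$\varphi_*(t)=\tanh\frac t2+\frac{\cos\pi t}{10\cosh t}.$$

The derivative of the first term is $1/(1+\cosh t)\ge1/(2\cosh t)$. The derivative of the second is at most $(\pi+1)/(10\cosh t)$ in absolute value. Hence $\varphi_*$ is strictly increasing.

If $z=u+\mathbf{i}v$ satisfies $|z-t|\le|t|/5$, then $|v|\le|u|/4$. Therefore

$$|\cos\pi z|\le\cosh\pi v\le\cosh u,\qquad|\cosh z|^2=\cosh^2u-\sin^2v\ge\tfrac14\cosh^2u.$$

Also $|\tanh(z/2)|\le5$, by the estimate for the logistic function. So every gate with activation $\varphi_*$ is 5-regular with height 6.

Let $s=\sum_i(1-x_i)/2$, so that $\chi(x)=(-1)^s$. For an integer $L\ge1$, put $J=\lceil n/2L\rceil$ and

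$$F=5\sum_{j=0}^{J}\bigl(\varphi_*(s-2Lj)+\varphi_*(2Lj-s)\bigr)=(-1)^s\sum_{j=0}^{J}\frac1{\cosh(s-2Lj)}.$$

One of the points $2Lj$ is within $L$ of $s$, so the margin is at least $e^{-L}$. There are $m\le n/L+4$ gates, and the network has weight $W$ provided that $30me^L\le W$. For large $n$ and $W\ge n^2$, this holds with $L=\lfloor\frac14\ln W\rfloor$. We have proved:

**Theorem 1** *For all large $n$ and $n^2\le W\le2^n$, parity is computed with weight $W$ by a depth–2 network with activation $\varphi_*$ that has $O(n/\log W)$ gates and $O(n^2/\log W)$ edges.*

## 3 Depth–2 Networks for Parity: Lower Bounds

The saving in theorem 1 comes from the oscillating term. The activations in common use have no such term, and we expect the following.

**Conjecture 1** *A depth–2 network of threshold, ReLU or logistic gates that computes parity with weight $n^{O(1)}$ has $\Omega(n^2)$ edges.*

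We first show that theorem 1 is optimal for regular gates. We then come within a factor of $O((\log\log n)^2)$ of the conjecture for piecewise polynomial gates.

### 3.1 Properties of Parity Networks

It is enough to count gates. The reduction is that of [12, lemma 1]; we only add that it preserves the weight.

**Lemma 1** *Suppose that a network of $B$-regular gates computes parity on $n$ inputs with weight $W$, and that some input has fan-out $f$. Then parity on $n-1$ inputs is computed with weight $W$ by a network of $2f$ gates that are $B$-regular and use the same activations.*

**Proof:** Let $x_i$ be that input. The function $\frac12(F|_{x_i=1}-F|_{x_i=-1})$ computes the parity of the other inputs with the same margin. The gates that do not read $x_i$ cancel. Each remaining gate gives two gates with output coefficients $\pm\alpha_j/2$. Fixing an input does not increase $R$, so these gates have the same $B$ and the same height. ∎

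**A Distributional View:** To count gates, we look for a distribution under which no gate is correlated with parity. This is the discriminator method of Hajnal and others [5].

**Lemma 2** *Suppose that $F$ computes parity with weight $W$. Let $Q\ge0$ be a function on the cube, not identically zero, with $\mathbf E[\chi\ell_0Q]=0$ and*

$$|\mathbf E[\chi\,\varphi_j(\ell_j)\,Q]|\le\zeta H_j\,\mathbf E Q\qquad(1\le j\le m),$$

*where $\zeta>0$. Then $\zeta W\ge1$.*

**Proof:** We have $\gamma\,\mathbf EQ\le\mathbf E[\chi FQ]\le\zeta\gamma W\,\mathbf EQ$. ∎

### 3.2 Nonnegative Polynomials and Affine Forms

Every function on the cube has a unique expansion $f=\sum_S\hat f(S)\prod_{i\in S}x_i$, where $\hat f(S)=\mathbf E[f\prod_{i\in S}x_i]$. Its *degree* is the largest $|S|$ with $\hat f(S)\ne0$. The degree of a product is at most the sum of the degrees, and $\mathbf E[\chi f]=0$ whenever $\deg f<n$.

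We show that a nonnegative function of low degree cannot be concentrated near a hyperplane with many large coefficients. We use the following form of the inequality of Remez (see [3, section 5.1]).

**Fact 1** *If $p$ is a real polynomial of degree at most $k$, $J$ is a bounded interval, and $\Omega\subseteq J$ has positive measure, then $\sup_J|p|\le(4|J|/|\Omega|)^k\sup_\Omega|p|$.*

**Lemma 3** *For every $K\ge1$ there is $\delta=\delta(K)\in(0,1/8]$ with the following property. Suppose that $\ell$ has at least $N$ coefficients of absolute value at least $\tau>0$. Let $Q\ge0$ have degree at most $\delta N$, and let $k$ be even with $2\le k\le\delta N$. Then, for $0\le s\le k$,*

$$\mathbf E[|\ell|^{k-s}Q]\le(Kk\tau)^{-s}\,\mathbf E[\ell^kQ].$$

**Proof:** By Hölder's inequality,

$$\mathbf E[|\ell|^{k-s}Q]\le(\mathbf E[\ell^kQ])^{1-s/k}(\mathbf EQ)^{s/k}.$$

So it suffices to prove the case $s=k$, which is linear in $Q$. We may therefore fix all inputs except $N$ with large coefficients, and prove it separately for each such assignment. After scaling, we may assume that there are $N$ inputs, that all $|a_i|\ge\tau=1$, and that $\mathbf EQ=1$. Put

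$$u=\frac1{16eK},\qquad f(t)=\mathbf E[Q\cos(t\ell)],\qquad M=\mathbf E[\ell^kQ].$$

We first show that $f$ is very small on half of $[0,u]$. As in Halász's work on concentration functions [6], we average over $t$.

Call $i$ *bad* for $t$ if $ta_i$ is within $u/10$ of a multiple of $\pi$. If $t$ is uniform in $[0,u]$, then $t|a_i|$ is uniform in $[0,Y]$ for some $Y\ge u$. At most $2Y/\pi$ positive multiples of $\pi$ lie within $u/10$ of this interval. Hence $i$ is bad with probability at most

$$\frac1Y\Bigl(\frac u{10}+\frac{2Y}\pi\cdot\frac u5\Bigr)\le\frac1{10}+\frac{2u}{5\pi}<\frac14.$$

By Markov's inequality, there is a set $\Omega\subseteq[0,u]$ of measure at least $u/2$ on which at most $N/2$ indices are bad. An index that is not bad has $|\sin ta_i|\ge u/16$. Thus $\sum_i\sin^2ta_i\ge Nu^2/512$ on $\Omega$.

Now expand

$$e^{\mathbf it\ell}=e^{\mathbf itb}\prod_i(\cos ta_i+\mathbf ix_i\sin ta_i).$$

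Since $Q\ge0$, we have $|\hat Q(S)|\le1$. There are at most $(e/\delta)^{\delta N}$ sets of size at most $\delta N$, and $|\cos y|\le e^{-(\sin^2y)/2}$. For $t\in\Omega$ we get

$$|f(t)|\le\sum_{|S|\le\delta N}\ \prod_{i\notin S}|\cos ta_i|\le(e/\delta)^{\delta N}e^{\delta N/2}e^{-Nu^2/1024}.$$

Choose $\delta\le1/8$ so small that $(16e^{3/2}/\delta)^\delta\le e^{u^2/1024}$. Then $|f|\le16^{-\delta N}\le16^{-k}$ on $\Omega$.

Let $p$ be the Taylor polynomial of $f$ at 0 of degree $k-1$. Then $p(0)=1$, and $|f-p|\le Mu^k/k!$ on $[0,u]$. Fact 1 gives

$$1\le8^k\bigl(16^{-k}+Mu^k/k!\bigr).$$

It follows that $M\ge k!/(2(8u)^k)\ge(k/(16eu))^k=(Kk)^k$. ∎

**Remark:** In particular, under the hypotheses of the lemma, $\ell^kQ$ vanishes identically only if $Q$ does.

### 3.3 Polynomial Approximation and Regular Gates

A regular activation may be singular at 0, but multiplying it by $t^k$ makes it smooth to order $k$. We can then apply Jackson's theorem (see [4, chapter 4]).

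**Fact 2** *Let $g$ be defined on a closed interval of length $2\lambda$, and suppose that $g^{(k-1)}$ exists and has Lipschitz constant $M$. For every integer $N\ge2k$, some polynomial of degree at most $N$ approximates $g$ on the interval with error at most $M(\pi\lambda/N)^k$.*

The usual statement is for $g\in C^k[-1,1]$, with error at most $(\pi/2)^k\|g^{(k)}\|_\infty/((N+1)N\cdots(N-k+2))$. The form above follows by rescaling and smoothing $g$.

**Lemma 4** *Let $\varphi(\ell)$ be $B$-regular with height $H$. Let $\tau>0$ and $T=\{i:|a_i|>\tau\}$. For integers $k\ge1$ and $N\ge2k$, there is a function $A$ of degree at most $|T|+N$ such that, on the whole cube,*

$$|\ell^k\varphi(\ell)-A|\le H\,(2\pi Bk\tau n/N)^k.$$

**Proof:** Let $g(t)=t^k\varphi(t)$. For $0<|t|\le R$ and $0\le s\le k$, Leibniz's rule and (1) give

$$|g^{(s)}(t)|\le H|t|^{k-s}\sum_{r=0}^s\binom sr\frac{k!\,r!}{(k-s+r)!}B^r\le H\,k!\,(2B)^s|t|^{k-s}.$$

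The derivatives of order less than $k$ tend to 0 at the origin. So $g$ is $k-1$ times continuously differentiable on $[-R,R]$, and $g^{(k-1)}$ has Lipschitz constant at most $H(2Bk)^k$.

Fix an assignment $z$ to the inputs in $T$. Then $\ell$ takes its values in a subinterval of $[-R,R]$ of length at most $2n\tau$. Let $p_z$ be the polynomial that fact 2 provides on this subinterval. The function

$$A(x)=\sum_z\mathbf 1[x_T=z]\;p_z(\ell(x))$$

has the required degree and error. ∎

We can now construct the distribution. Multiplying the equations of hyperplanes is familiar from covering problems [1], and testing against a square of low degree is familiar from voting polynomials [2]. Here the product is useful because the error in lemma 4 and the moment in lemma 3 both scale as $(k\tau)^k$, while $K$ can be chosen as large as we wish.

**Lemma 5** *For every $B\geq1$ there is $c>0$ with the following property. Let $m\ge1$, let $k\ge2$ be even, and suppose that $mk\le cn$. Given $m$ gates that are $B$-regular, there is a function $Q\ge0$, not identically zero and of degree at most $mk\le n/16$, such that*

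$$|\mathbf E[\chi\,\varphi_j(\ell_j)\,Q]|\le2^{-k}H_j\,\mathbf EQ\qquad(1\le j\le m).$$

**Proof:** Take $K=16\pi B$ and $c=\delta(K)/2\le1/16$. Note that $n\ge16k\ge32$. Let $\tau_j$ be the $\lceil n/2\rceil$-th largest absolute value of a coefficient of $\ell_j$. At least $n/2$ coefficients have absolute value at least $\tau_j$, and fewer than $n/2$ have a larger one. Define

$$Q=\prod_{j:\,\tau_j>0}\ell_j^{\,k}.$$

Applying lemma 3 to one factor at a time shows that $Q$ is not identically zero.

If $\tau_j=0$, then gate $j$ reads fewer than $n/2$ inputs. Its product with $Q$ has degree less than $n$, so the expectation in question is 0.

If $\tau_j>0$, write $Q=\ell_j^kQ_j$, where $Q_j$ is the product of the other factors. Let $A_j$ be given by lemma 4 with $\tau=\tau_j$ and $N=\lceil n/4\rceil$. Then

$$\deg(A_jQ_j)<n/2+(n/4+1)+n/16<n,$$

so $\mathbf E[\chi A_jQ_j]=0$. By lemma 4, and then lemma 3 with $s=k$,

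$$|\mathbf E[\chi\,\varphi_j(\ell_j)\,Q]|\le H_j(8\pi Bk\tau_j)^k\,\mathbf EQ_j\le H_j(8\pi B/K)^k\,\mathbf EQ=2^{-k}H_j\,\mathbf EQ.\qquad∎$$

Our main result follows.

**Theorem 2** *Let $n\ge3$. In a depth–2 network of $B$-regular gates that computes parity with weight $W$, every input has fan-out $\Omega(n/\log W)$. Hence the network has $\Omega(n/\log W)$ gates and $\Omega(n^2/\log W)$ edges. The constants depend only on $B$.*

**Proof:** We first bound the number $m$ of gates, for any $n\ge2$. An affine form is uncorrelated with $\chi$, so $m\ge1$. Let $k=2\lceil\log W\rceil$.

If $mk\le cn$, take $Q$ from lemma 5. The degree of $\ell_0Q$ is less than $n$, so lemma 2 gives $W\ge2^k\ge W^2$, which is false. Hence $m>cn/k$. Applying this bound on $n-1$ inputs, together with lemma 1, gives the bound on the fan-outs. ∎

### 3.4 Piecewise Polynomial Gates

Now suppose in addition that each activation is a polynomial of degree at most $d$ on each of the two open half-lines. Threshold gates have $d=0$ and ReLU gates have $d=1$. A difference of order $d+1$ annihilates such a gate away from its hyperplane. We use this to remove most of the gates exactly, so that only a few incur the factor $\log W$. Random subcubes are used to remove threshold gates in [7,8].

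Fix a network $F$ with $m$ such gates that computes parity with weight $W$, and scale it so that $\gamma=1$. Put

$$q=\lceil\log\log W\rceil+4d+4,\qquad h=\lfloor n/q\rfloor.$$

We will derive a contradiction from the assumption

$$1\le m\le\epsilon n/q^2,\tag{2}$$

where $\epsilon>0$ is sufficiently small in terms of $B$ and $d$. This assumption implies that $n\le2qh$ and $q\le qm\le2\epsilon h$.

**Lemma 6** *On the cube of dimension $n-q$ there are affine forms $\lambda_1,\ldots,\lambda_p$ and a function $G=\sum_t\beta_tg_t$ such that:*

1. *$p\le27qm$, and each $\lambda_s$ has at least $h/2$ coefficients of absolute value at least 1.*
2. *The $g_t$ are at most $3m/\log W$ gates, each $B$-regular with some height $H_t$, and $\sum_t|\beta_t|H_t\le W$.*
3. *$\chi(y)G(y)\ge1$ whenever $y$ is* clear, *that is, whenever $|\lambda_s(y)|>1$ for all $s$.*

**Proof:** Let $\sigma_j$ be the $h$-th largest absolute value of a coefficient of $\ell_j$. Call an input *heavy* for gate $j$ if its coefficient exceeds $\sigma_j$ in absolute value, and *light* otherwise.

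Choose a uniformly random sequence $I$ of $q$ distinct inputs, and let $L_j$ be the number of them that are heavy for gate $j$. Any $r$ given positions are all heavy with probability at most $q^{-r}$. Counting subsets of the heavy positions gives $\mathbf E\,2^{L_j}\le(1+1/q)^q<3$. Call gate $j$ *exceptional* if $L_j\ge q-d$. This has probability at most

$$\binom qd q^{-(q-d)}\le4^{-(q-2d)}\le2^{-q}/\log W.$$

By Markov's inequality, we can fix $I$ so that $\sum_j2^{L_j}\le9m$ and at most $3m2^{-q}/\log W$ gates are exceptional.

Write $x=(z,y)$, where $z$ consists of the inputs in $I$, and let

$$D_j(y)=\mathbf E_z[\chi(z)\varphi_j(\ell_j(z,y))].$$

Since $q\ge2$, the corresponding average of $\ell_0$ is zero. Hence $\chi(y)\sum_j\alpha_jD_j(y)\ge1$ for every $y$. Let $G$ be the sum of $\alpha_jD_j$ over the exceptional gates. Each such term is a combination of $2^q$ gates with output coefficients $\pm2^{-q}\alpha_j$. This proves property 2.

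Suppose that gate $j$ is not exceptional, so that $I$ contains $d+1$ light inputs. If $\sigma_j=0$, the gate does not read them, and $D_j=0$. Suppose that $\sigma_j>0$ and that $|\ell_j(z,y)|>2q\sigma_j$ for all $z$. On each subcube obtained by varying only these $d+1$ inputs, $\ell_j$ has constant sign. The gate has degree at most $d$ there, so its alternating sum over the subcube vanishes. Thus $D_j(y)=0$.

Write $\ell_j(z,y)=u_j(z)+v_j(y)$. The values of $u_j$ lie in $2^{L_j}$ intervals of length $2q\sigma_j$. So $D_j(y)\ne0$ only if $v_j(y)$ lies in one of $2^{L_j}$ closed intervals of length $6q\sigma_j$. Divide each of these into $3q$ closed intervals of length $2\sigma_j$. For each midpoint $w$, include $(v_j-w)/\sigma_j$ among the forms $\lambda_s$.

This produces at most $27qm$ forms, each with at least $h-q\ge h/2$ coefficients of absolute value at least 1. At a clear point, $D_j$ vanishes for every gate that is not exceptional. This proves properties 1 and 3. ∎

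We have no information about the sign of $G$ at the points that are not clear. To handle them we pass to vector-valued functions. For a function $V$ from the cube to a Euclidean space, let

$$\|V\|^2=\mathbf E|V|^2,\qquad\mathcal I(V)=\frac14\sum_i\mathbf E|V(y)-V(y^i)|^2,$$

where $y^i$ is $y$ with input $i$ flipped. The degree of $V$ is the largest degree of a component. The usual formula for total influence [11, chapter 2] applies to each component, and gives:

**Fact 3** *$\mathcal I(V)=\sum_S|S|\,|\hat V(S)|^2$. In particular, $\sqrt{\mathcal I}$ is a seminorm, and $\mathcal I(V)\le\deg(V)\,\|V\|^2$.*

Let $U$ be the tensor product of the vectors $(\lambda_s,1)\in\mathbf R^2$, each taken twice. It has degree at most $2p$, and

$$\langle U(y),U(y')\rangle=\prod_s\bigl(1+\lambda_s(y)\lambda_s(y')\bigr)^2.$$

For a function $Q\ge0$, define $V_Q=(GQU,\;QU)$. We estimate $\mathcal I(V_Q)$ from below and from above.

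**Lemma 7** *For every $Q\ge0$, we have $\mathcal I(V_Q)\ge\frac h{400}\|V_Q\|^2$.*

**Proof:** Write $V=V_Q$. Call a pair $y,y'$ *separated* if

$$\langle V(y),V(y')\rangle\le\tfrac{49}{50}|V(y)||V(y')|.$$

For such a pair,

$$|V(y)-V(y')|^2\ge\bigl(1-(49/50)^2\bigr)|V(y)|^2\ge|V(y)|^2/50.$$

It therefore suffices to show that every $y$ is separated from at least $h/2$ of its neighbors. We have

$$\langle V(y),V(y')\rangle=\bigl(1+G(y)G(y')\bigr)\,Q(y)Q(y')\prod_s\bigl(1+\lambda_s(y)\lambda_s(y')\bigr)^2.\tag{3}$$

If $|a|\le2$ and $|a-a'|\ge1$, then $1+a^2\le5$ and $1+a'^2\le10(a-a')^2$. Hence

$$\frac{(1+aa')^2}{(1+a^2)(1+a'^2)}=1-\frac{(a-a')^2}{(1+a^2)(1+a'^2)}\le\frac{49}{50}.$$

Apply the Cauchy–Schwarz inequality to the other factors of (3). It follows that a pair is separated if some $\lambda_s$ has absolute value at most 2 at one of the points and changes by at least 1 between them.

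If $|\lambda_s(y)|\le2$ for some $s$, then property 1 of lemma 6 supplies $h/2$ such neighbors. Otherwise all $|\lambda_s(y)|>2$, and $y$ is separated from all of its $n-q\ge h/2$ neighbors. Indeed, if a neighbor $y'$ is not clear, the criterion above applies. If $y'$ is clear, then $G(y)G(y')\le-1$ by property 3, and (3) is at most 0. ∎

**Lemma 8** *There is a function $Q\ge0$ with $\mathcal I(V_Q)<\frac h{400}\|V_Q\|^2$.*

**Proof:** Put

$$\eta=10^{-5},\qquad K=4\pi B/\eta,\qquad N=\lceil\eta h\rceil,\qquad k=2\lceil\log(Wq/\eta)\rceil.$$

Then $k=O(\log W)$ and $n/N\le2q/\eta$. For small $\epsilon$ we also have $N\le2\eta h$. In this proof the implied constants depend only on $d$.

Let $\mu_t$ be the affine form of $g_t$, and let $\tau_t$ be the $N$-th largest absolute value of its coefficients. Define

$$Q=\prod_{t:\,\tau_t>0}\mu_t^{\,qk}.$$

By lemma 6, the sum of the exponents in $Q$ is $O(qm)$, and so is $p$. Recall that $qm\le2\epsilon h$. For small $\epsilon$, the total degree of the factors of $Q^2|U|^2$ is therefore at most $\min(\delta(K)N,\eta h)$. If $Q$ has at least one factor, this also gives $2qk\le\delta(K)N$. These bounds justify each use of lemmas 3 and 4 below. By lemma 3, $Q$ is not identically zero. Since $|U|\ge1$, we have $\|V_Q\|\ge\|QU\|>0$.

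We claim that each $g_tQU$ is within $2^{-k}H_t\|QU\|$ in norm of a function of degree at most $2N+\eta h\le5\eta h$. If $\tau_t=0$, then $g_t$ reads fewer than $N$ inputs, and no approximation is needed.

Otherwise write $Q=\mu_t^{qk}Q_t$. Lemma 4 gives a function $A_t$ of degree less than $2N$ with

$$|\mu_t^kg_t-A_t|\le H_t(4\pi Bqk\tau_t/\eta)^k=H_t(Kqk\tau_t)^k.$$

Apply lemma 3 to the nonnegative function $Q_t^2|U|^2$, with exponent $2qk$ and $s=2k$. Taking square roots, we get

$$\|\mu_t^{qk-k}Q_tU\|\le(2Kqk\tau_t)^{-k}\|QU\|.$$

Thus $A_t\mu_t^{qk-k}Q_tU$ is the approximation we claimed.

Now sum these approximations with the coefficients $\beta_t$, and leave the second part $QU$ of $V_Q$ unchanged. We obtain a function $P$ of degree at most $5\eta h$ with

$$\|V_Q-P\|\le2^{-k}W\|QU\|\le(\eta/q)\|V_Q\|.$$

In particular $\|P\|\le2\|V_Q\|$. By fact 3 and the bound $n\le2qh$,

$$\sqrt{\mathcal I(V_Q)}\le\sqrt{5\eta h}\,\|P\|+\sqrt n\,\|V_Q-P\|\le\bigl(2\sqrt{5\eta}+2\eta\bigr)\sqrt h\,\|V_Q\|<\frac{\sqrt h}{20}\|V_Q\|.\qquad∎$$

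**Theorem 3** *Let $n\ge3$. Suppose that a depth–2 network computes parity with weight $W$, that its gates are $B$-regular, and that each activation is a polynomial of degree at most $d$ on each side of 0. Then the network has $\Omega(n/(\log\log W)^2)$ gates and $\Omega(n^2/(\log\log W)^2)$ edges. The constants depend only on $B$ and $d$.*

**Proof:** Lemmas 7 and 8 contradict each other, so (2) is false. A network for parity on at least two inputs has at least one gate, and hence $m>\epsilon n/q^2$. Applying this bound on $n-1$ inputs, together with lemma 1, shows that every input has fan-out $\Omega(n/q^2)$. ∎
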